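# Robust trading mechanisms over the full polytope: sharp bounds for posted prices

Claude

*Autonomous unpublished manuscript*

**Abstract** A risk-neutral seller and buyer trade an indivisible good, and their valuations lie in a common set of $m$ numbers. A mechanism is robust if it is dominant strategy incentive compatible, ex-post individually rational and exactly budget balanced. Pınar (2018) identified these mechanisms with an $m$-simplex of posted price lotteries. We show that this simplex is only a face of the robust polytope, which has dimension $m^2$, and we give explicit coordinates for the whole polytope. For valuations $1,\dots,m$, we construct for every robust mechanism a price lottery that attains at least half of its trade probability and half of its payment at every profile. No larger fraction is valid for all $m$. On the same grid, the largest distance from a robust mechanism to the simplex, measured by the average difference in trade probability, is $\Theta(\log m/m)$. For unevenly spaced positive valuations we bound the loss factor by a cross-ratio of consecutive types, and we show that the factor can be arbitrarily large.

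**Keywords** Mechanism design · Bilateral trade · Robustness · Posted prices · Integrality gap

## 1 Introduction and background

When a seller and a buyer have private valuations, efficient trade generally needs a subsidy (Myerson and Satterthwaite 1983). One may then ask what can be achieved without a subsidy if truthful reporting must be a dominant strategy. For a continuum of types, Hagerty and Rogerson (1987) and Čopič and Ponsatí (2016) showed that the answer is essentially a lottery over posted prices. This is why approximation results for fixed prices, most recently that of Lin et al. (2026), also limit other dominant strategy mechanisms.

Pınar (2018) studied the problem for the types $1,\dots,m$. His Theorem 1 replaces the incentive constraints by two payment formulas. His main result, Theorem 2, states that the resulting polytope is an $m$-simplex whose vertices are the posted prices and no trade. That theorem is correct for the system it treats. However, the payment formulas are sufficient and not necessary: on a finite type space, incentive constraints bound the payments without determining them. Kargar et al. (2018) observed that other robust mechanisms exist, and recovered posted prices under an extra axiom called allocation maximality. Flesch et al. (2016) obtained an equivalence with posted prices within the class of threshold rules. To our knowledge, it has not been determined how much the remaining mechanisms can achieve.

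We treat all robust mechanisms, with no extra axiom, and make four contributions.

1. We give explicit coordinates for the robust polytope on any finite type set. Pınar's theorem is the case in which all but $m$ of the $m^2$ coordinates vanish. For types $1,\dots,m$ the polytope has exponentially many vertices.
2. Our main result, Theorem 2, shows that for types $1,\dots,m$ every robust mechanism is dominated entrywise by twice a posted price lottery. The constant 2 is the best one independent of $m$. It is also the worst-case integrality gap of Pınar's design problem for expected proceeds.
3. For the same types, the robust polytope approaches the simplex in average trade probability at the exact rate $\log m/m$. This is a quantitative form of the Hagerty–Rogerson theorem.
4. For general positive types we bound the loss factor in terms of their spacing. On long geometric grids with a large ratio, the bound is asymptotically tight.

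A related line of work keeps the continuum and allows a budget surplus. Schwartz and Wen (2018) showed that posted prices can then be beaten, and Babaioff et al. (2026) showed that the advantage is unbounded. Our lower bounds use two devices that appear in the latter paper: a test based on disjoint valuation intervals, and independent priors concentrated on those intervals. Our mechanisms, unlike theirs, balance the budget exactly.

Section 2 states the model and Sect. 3 introduces the coordinates. Section 4 proves the main theorem and applies it to a central planner. Sections 5 and 6 treat fine grids and uneven grids.

## 2 Initial formulation

Both traders have valuations in $\{t_1<\dots<t_m\}$, with $t_1>0$. The *uniform grid* is the case $t_k=k$. When the seller reports $t_i$ and the buyer reports $t_j$, trade occurs with probability $p_{ij}\in[0,1]$, and the buyer pays the seller $x_{ij}$ in expectation. The pair $(p,x)$ is *robust* if, for all $i,j,k$,

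$$x_{ij}-t_ip_{ij}\ge x_{kj}-t_ip_{kj},\qquad t_jp_{ij}-x_{ij}\ge t_jp_{ik}-x_{ik},\tag{1}$$

$$t_ip_{ij}\le x_{ij}\le t_jp_{ij}.\tag{2}$$

Condition (2) says exactly that the payment can be realized by charging, only when trade occurs, a price drawn from $\{t_i,\dots,t_j\}$. Let $\mathcal P$ be the polytope of robust mechanisms. On the uniform grid it consists of the pairs $(p,x)$ allowed by Pınar's formulation TR1 when $p$ is not required to be binary.

A *lottery* is a vector $\pi\ge0$ with $\sum_{k=1}^m\pi_k\le1$. Posting the price $t_k$ with probability $\pi_k$ gives the robust mechanism

$$p^\pi_{ij}=\sum_{k=i}^j\pi_k,\qquad x^\pi_{ij}=\sum_{k=i}^jt_k\pi_k .$$

These mechanisms form an $m$-simplex $\Delta$. If the index intervals $[I_r,J_r]$ are disjoint, then

$$\sum_r p^\pi_{I_rJ_r}\le1.\tag{3}$$

Suppose that a robust mechanism has binary $p$ and trades at $(i,j)$. By (1) it trades for the same payment at $(i,m)$, and hence at $(1,m)$. It therefore uses a single price. Rounding that price up to a type gives a posted price with entrywise larger or equal $p$ and $x$. So for objectives with nonnegative coefficients, the binary optimum is attained by a posted price.

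Randomization changes this. On the uniform grid with $m=4$, consider the following values of $(p_{ij},x_{ij})$, with no trade elsewhere.

| | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|
| $i=1$ | $(3/4,\ 3/2)$ | $(3/4,\ 3/2)$ | $(1,\ 5/2)$ |
| $i=2$ | | | $(3/4,\ 9/4)$ |
| $i=3$ | | | $(3/4,\ 9/4)$ |

This mechanism satisfies (1) and (2). Yet $p_{12}+p_{34}=3/2$, which violates (3). It is a counterexample to the necessity part of Theorem 1 of Pınar (2018).

## 3 The transformed problem and its structure

Let $V$ be the space of pairs $(p,x)$ with $p_{ij}=x_{ij}=0$ for $i>j$ and $x_{kk}=t_kp_{kk}$. It has dimension $m^2$ and contains $\mathcal P$. Put $y_{ij}(s)=sp_{ij}-x_{ij}$, with $y_{ij}=0$ whenever $i>j$. The buyer's utility is $y_{ij}(t_j)$ and the seller's is $-y_{ij}(t_i)$. Our coordinates are

$$\lambda_k=p_{kk},\qquad a_{ij}=y_{ij}(t_j)-y_{i,j-1}(t_j),\qquad b_{ij}=y_{i+1,j}(t_i)-y_{ij}(t_i)\quad(i<j),$$

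and we set $a_{kk}=b_{kk}=0$. Thus $a$ and $b$ are the slacks in two families of adjacent incentive constraints. Pınar's payment formulas amount to $a=b=0$.

Fix auxiliary numbers $t_0<t_1$ and $t_{m+1}>t_m$, equal to $0$ and $m+1$ on the uniform grid. For $i<j$ and $I\le k\le J$ define

$$\hat a_{ij}=\frac{a_{ij}}{t_j-t_i}-\frac{a_{ij}}{t_j-t_{i-1}},\qquad \hat b_{ij}=\frac{b_{ij}}{t_j-t_i}-\frac{b_{ij}}{t_{j+1}-t_i},$$

$$q^{IJ}_k=\lambda_k+\sum_{I\le i<k}\hat a_{ik}+\sum_{k<j\le J}\hat b_{kj},$$

$$L_{IJ}=\sum_{I<j\le J}\frac{a_{Ij}}{t_j-t_{I-1}},\qquad R_{IJ}=\sum_{I\le i<J}\frac{b_{iJ}}{t_{J+1}-t_i}.$$

**Theorem 1**

1. *The map $(p,x)\mapsto(\lambda,a,b)$ is a linear bijection from $V$ to $\mathbb R^{m^2}$. Its inverse is given, for $I\le J$, by*

$$p_{IJ}=\sum_{k=I}^Jq^{IJ}_k+L_{IJ}+R_{IJ},\qquad x_{IJ}=\sum_{k=I}^Jt_kq^{IJ}_k+t_{I-1}L_{IJ}+t_{J+1}R_{IJ}.\tag{4}$$

2. *A point of $V$ is robust if and only if $\lambda\ge0$, $p_{1m}\le1$ and, for all $i<j$,*

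$$0\le a_{ij}\le(t_j-t_{j-1})(p_{ij}-p_{i,j-1}),\qquad 0\le b_{ij}\le(t_{i+1}-t_i)(p_{ij}-p_{i+1,j}).\tag{5}$$

3. *The polytope $\mathcal P$ has dimension $m^2$, and $\Delta$ is its face $a=b=0$.*

*Proof* For $i\le j$ the definitions give

$$\begin{aligned}y_{ij}(s)-y_{i,j-1}(s)&=a_{ij}+(p_{ij}-p_{i,j-1})(s-t_j),\\ y_{ij}(s)-y_{i+1,j}(s)&=-b_{ij}+(p_{ij}-p_{i+1,j})(s-t_i).\end{aligned}\tag{6}$$

Consider the mixed difference $\delta_{ij}=y_{ij}-y_{i+1,j}-y_{i,j-1}+y_{i+1,j-1}$, the discrete counterpart of a cross derivative. We have $\delta_{kk}(s)=\lambda_k(s-t_k)$. For $i<j$, (6) determines the affine function $\delta_{ij}$ at $t_i$ and at $t_j$, so

$$\delta_{ij}(s)=\frac{(a_{ij}-a_{i+1,j})(s-t_i)+(b_{ij}-b_{i,j-1})(s-t_j)}{t_j-t_i}.\tag{7}$$

By telescoping, $y_{IJ}=\sum_{I\le i\le j\le J}\delta_{ij}$. For $i>I$, the terms of this sum that contain $a_{ij}$ add up to

$$a_{ij}\Big(\frac{s-t_i}{t_j-t_i}-\frac{s-t_{i-1}}{t_j-t_{i-1}}\Big)=\hat a_{ij}(s-t_j).$$

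For $i=I$ the subtracted term is absent. Treating $b$ in the same way gives

$$y_{IJ}(s)=\sum_{k=I}^Jq_k^{IJ}(s-t_k)+L_{IJ}(s-t_{I-1})+R_{IJ}(s-t_{J+1}).\tag{8}$$

This is (4). The map is therefore injective, and it is bijective by dimension.

The inequalities (5) are the adjacent cases of (1), so the conditions in part 2 are necessary. For sufficiency we use the standard single-crossing argument (see Vohra 2011). Under these conditions the first increment in (6) is nonnegative for $s\ge t_j$ and nonpositive for $s\le t_{j-1}$. Hence the sequence $k\mapsto y_{ik}(t_j)$, which is zero for $k<i$, is nondecreasing up to $k=j$ and nonincreasing afterwards. This gives the buyer's inequalities in (1) and (2). The seller's are symmetric. Finally, (5) makes $p$ monotone, so $0\le p_{ij}\le p_{1m}\le1$.

If $a=b=0$, then (4) is the mechanism of the lottery $\lambda$, which identifies the face. At its point $\lambda_k=1/(2m)$, all constraints other than $a,b\ge0$ are strict. Hence $\mathcal P$ is full-dimensional in $V$. □

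Formula (4) writes every robust outcome as a mixture of prices inside $[t_I,t_J]$, plus two boundary terms at the prices just outside. The rest of the paper is about controlling these two terms.

On the uniform grid, $\hat a_{ij}=a_{ij}/(d(d+1))$ and $\hat b_{ij}=b_{ij}/(d(d+1))$, where $d=j-i$. The slope of $\delta_{ij}$ is

$$\mu_{kk}=\lambda_k,\qquad \mu_{ij}=\frac{a_{ij}-a_{i+1,j}+b_{ij}-b_{i,j-1}}{j-i}\quad(i<j),$$

and $p_{IJ}=\sum_{I\le i\le j\le J}\mu_{ij}$. The upper bounds in (5) become

$$b_{iJ}\le\sum_{j=i}^J\mu_{ij},\qquad a_{Ij}\le\sum_{i=I}^j\mu_{ij}.\tag{9}$$

After summation by parts, they read

$$\frac{d-1}{d}\,b_{iJ}\le\lambda_i+\sum_{j=i+1}^J\frac{a_{ij}-a_{i+1,j}}{j-i}+\sum_{j=i+1}^{J-1}\hat b_{ij}\qquad(d=J-i\ge1),\tag{10}$$

$$\frac{d-1}{d}\,a_{Ij}\le\lambda_j+\sum_{i=I}^{j-1}\frac{b_{ij}-b_{i,j-1}}{j-i}+\sum_{i=I+1}^{j-1}\hat a_{ij}\qquad(d=j-I\ge1).\tag{11}$$

**Proposition 1** *On the uniform grid, $\mathcal P$ has at least $2^{(m-4)/2}$ vertices.*

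*Proof* Take the face on which $b=0$ and all $a_{k,k+1}=0$, and cut it by fixing $\lambda_k=\varepsilon3^{-k}$. For $d=j-I\ge2$, nonnegativity and (11) say that

$$0\le a_{Ij}\le\frac d{d-1}\Big(\lambda_j+\sum_{I<i<j}\hat a_{ij}\Big).$$

By induction on $d$, the bracket is at most $2\lambda_j(d-1)/d$, so $a_{Ij}\le2\lambda_j$. Then (10) holds automatically, because $\lambda_i\ge2\sum_{j>i}\lambda_j$. So does $p_{1m}\le1$ when $\varepsilon$ is small.

The section is thus given by a triangular system with positive upper bounds, like the cube of Klee and Minty (1972). Choosing a tight side for each variable produces $2^{\binom{m-1}2}$ distinct vertices.

Let $F$ be the smallest face of $\mathcal P$ containing one of them. The map $\lambda$ is injective on $F$, since otherwise that vertex would be interior to a segment of the section. Hence $\dim F\le m$, and different vertices of the section give different faces. Each such face is the smallest one containing some $(m+1)$-tuple of vertices of $\mathcal P$. If $\mathcal P$ has $\nu$ vertices, then $\nu^{m+1}\ge2^{\binom{m-1}2}\ge2^{(m+1)(m-4)/2}$. □

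## 4 Posted prices and the central planner

In this section and the next, the grid is uniform. We extend a robust mechanism to all integer types by setting $y_{ij}=y_{\max(i,1),\min(j,m)}$. Each increment of the extension is zero or repeats an old increment between the same two adjacent reports. Thus (4), (5), (10) and (11) hold for all integers. Letting $I\to-\infty$ and $J\to\infty$ in (4) gives

$$\sum_k\lambda_k+\sum_{i<j}(\hat a_{ij}+\hat b_{ij})\le1.\tag{12}$$

**Theorem 2** *Let the types be $1,\dots,m$.*

1. *For every $(p,x)\in\mathcal P$ there is a lottery $\pi$, depending linearly on $(p,x)$, such that*
$$p_{ij}\le2p^\pi_{ij}\quad\text{and}\quad x_{ij}\le2x^\pi_{ij}\qquad\text{for all }i,j.$$
2. *If $m=4n+1$, there is $(p,x)\in\mathcal P$ such that $p\le\rho\,p^\pi$ for a lottery $\pi$ forces $\rho\ge2m/(m+1)$.*

*Proof* For $1\le k\le m$ put $\pi_k=w_k/2$, where

$$w_k=\lambda_k+\frac{\lambda_{k-1}+\lambda_{k+1}}2+\frac32\sum_{i<k}\hat a_{ik}+\frac12\sum_{i\le k}\hat a_{i,k+1}+\hat b_{k-1,k}+\hat b_{k,k+1}+2\sum_{i<k}\hat b_{i,k+1}.$$

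Every variable of (12) has total coefficient at most 2 in $\sum_kw_k$, so $\pi$ is a lottery. The case $i=j$ of part 1 follows from $w_k\ge\lambda_k$.

Fix $1\le I<J\le m$ and write

$$D=J-I,\qquad\alpha_d=a_{I,I+d},\qquad\beta_d=b_{J-d,J},\qquad\omega_d=\min\Big\{\frac12,\frac2{d+2}\Big\}.$$

Call a coordinate *inner* if all its indices lie in $[I,J]$.

*Step 1: the boundary terms.* Apply (10) with $i=I-1$ and with $I+e$ in place of $J$, for $0\le e\le D$. Since its left side is nonnegative,

$$\sum_{d=1}^e\frac{\alpha_d}{d+1}\le\lambda_{I-1}+\sum_{j=I}^J\hat b_{I-1,j}+\sum_{d=0}^e(d+2)\,\hat a_{I-1,I+d}.$$

Add these inequalities with the multipliers $\omega_e-\omega_{e+1}$ for $e<D$, and $\omega_D$ for $e=D$. The multipliers are nonnegative and sum to $1/2$. We obtain

$$L':=\sum_{d=1}^D\frac{\omega_d\alpha_d}{d+1}\le\frac12\lambda_{I-1}+\frac12\sum_{j=I}^J\hat b_{I-1,j}+\hat a_{I-1,I}+2\sum_{j=I+1}^J\hat a_{I-1,j}.\tag{13}$$

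The same argument with (11) gives

$$R':=\sum_{d=1}^D\frac{\omega_d\beta_d}{d+1}\le\frac12\lambda_{J+1}+\frac12\sum_{i=I}^J\hat a_{i,J+1}+\hat b_{J,J+1}+2\sum_{i=I}^{J-1}\hat b_{i,J+1}.\tag{14}$$

Each variable on the right of (13) occurs in $w_I+\dots+w_J$ with at least the displayed coefficient. Each variable on the right of (14) occurs in $w_J$ with the displayed coefficient. The two groups are disjoint and contain no inner variable.

*Step 2: trade probabilities.* In $w_I+\dots+w_J$, each inner $\lambda_k$ has coefficient at least $3/2$, and each inner $\hat a_{ij}$ or $\hat b_{ij}$ has coefficient 2. Step 1 and (4) give

$$\begin{aligned}\sum_{k=I}^Jw_k&\ge\frac32(p_{IJ}-L_{IJ}-R_{IJ})+\frac12\sum_{I\le i<j\le J}(\hat a_{ij}+\hat b_{ij})+L'+R'\\&\ge\frac32p_{IJ}-\sum_{d=1}^D\psi_d(\alpha_d+\beta_d),\end{aligned}$$

where

$$\psi_d=\frac{3/2-\omega_d}{d+1}-\frac1{2d(d+1)}.$$

Here $\psi_1=\frac14$, and $\psi_d=\frac14-\frac{(d-2)^2}{4d(d+2)}$ for $d\ge2$. Telescoping (5) shows that $\sum_d\alpha_d\le p_{IJ}$ and $\sum_d\beta_d\le p_{IJ}$. Therefore

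$$\sum_{k=I}^Jw_k\ge p_{IJ}.\tag{15}$$

*Step 3: payments.* We claim that

$$\sum_{k=I}^J(k-I+1)w_k\ge X:=x_{IJ}-(I-1)p_{IJ}.\tag{16}$$

Adding $I-1$ times (15) to (16) then completes part 1.

Relabel the integers so that $I=1$ and $J=n\ge2$. This replaces $x_{IJ}$ by $X$ and only shifts the indices of the coordinates. By (4),

$$X=\sum_{k=1}^nk\lambda_k+\sum_{1\le i<j\le n}(j\hat a_{ij}+i\hat b_{ij})+(n+1)\sum_{d=1}^{n-1}\frac{\beta_d}{d+1}.$$

In $\sum_{k=1}^nkw_k$ the inner variables have the following coefficients:

- $\lambda_k$ has coefficient $2k$ if $k<n$, and at least $n$ if $k=n$;
- $\hat a_{ij}$ has coefficient $2j-\frac12$;
- $\hat b_{ij}$ has coefficient $2j-1$ if $j=i+1$, and $2j-2$ otherwise.

By Step 1 the other variables contribute at least $L'+nR'$. Moreover $L'\ge\frac12\sum_{j=2}^n\hat a_{1j}$, because $d\omega_d\ge\frac12$. Subtracting $X$, we find

$$\sum_{k=1}^nkw_k-X\ge E+\sum_{d=1}^{n-1}\gamma_d\beta_d,$$

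where

$$E=\sum_{k=1}^{n-1}\frac{k+1}2\lambda_k+\sum_{j=2}^nj\,\hat a_{1j}+\sum_{1<i<j\le n}\frac{j+1}2\hat a_{ij}+\sum_{1\le i<j<n}\frac{i+1}2\hat b_{ij},$$

$\gamma_1=(n-2)/4\ge0$, and for $d\ge2$

$$\gamma_d=\frac{n+d-2}{d(d+1)}+\frac{2n}{(d+1)(d+2)}-\frac{n+1}{d+1}=-\frac1d\Big(\frac{n(d-2)}{d+2}+\frac2{d+1}\Big).$$

Now take (10) with $J=n$, multiply it by $(i+1)/2$, and sum over $1\le i<n$. The right sides add up to exactly $E$. Hence

$$E\ge\sum_{d=1}^{n-1}\frac{(n-d+1)(d-1)}{2d}\,\beta_d.$$

It remains to check that, for $2\le d<n$,

$$\frac{(n-d+1)(d-1)}2-\frac{n(d-2)}{d+2}-\frac2{d+1}\ge0.$$

The left side increases with $n$, and at $n=d+1$ it equals $\frac{2d}{d+2}-\frac2{d+1}>0$. This proves (16).

*Step 4: sharpness.* Put $\lambda_1=1$ and $a_{24}=b_{24}=3$. Repeat these values under simultaneous shifts of the indices by multiples of 4, and let all other coordinates be zero. Up to such shifts, the nonzero slopes are

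$$\mu_{11}=1,\qquad\mu_{24}=3,\qquad\mu_{14}=\mu_{25}=-1.$$

The partial sums in (9) are $1,1,1,0,0,\dots$ along row 1 and $0,0,3,2,2,\dots$ along row 2. Columns 5 and 4 give the same sequences. So (9) holds.

Restrict to $\{1,\dots,4n+1\}$, where $p_{1m}=2n+1$, and divide by $2n+1$. By Theorem 1 the result is robust. The $n+1$ singletons $\{4r+1\}$ each have trade probability $1/(2n+1)$. The $n$ intervals $[4r-2,4r]$ each have trade probability $3/(2n+1)$. These sets are disjoint, and their probabilities add up to $(4n+1)/(2n+1)=2m/(m+1)$. Part 2 now follows from (3). □

We apply the theorem to a planner who chooses the mechanism. Call $\sum_{i\le j}(u_{ij}p_{ij}+v_{ij}x_{ij})$ a *nonnegative objective* if $u,v\ge0$. Under any prior, possibly correlated, the expected proceeds $\mathbb E[x_{ij}]$ and the expected gains from trade $\mathbb E[(t_j-t_i)p_{ij}]$ are of this form.

**Corollary 1** *Let the types be $1,\dots,m$.*

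1. *For every nonnegative objective, some posted price attains at least half of the maximum over $\mathcal P$. If an ambiguity-averse planner maximizes the infimum of a family of such objectives, some lottery attains at least half of the optimum.*
2. *For expected proceeds, the supremum over $m$ and over priors of the ratio between the robust optimum and the best posted price equals 2. This remains true if the priors are independent.*
3. *For gains from trade, the corresponding supremum lies in $[31/17,\,2]$, also for independent priors.*

*Proof* Part 1 and the upper bounds follow from Theorem 2, since a linear function on $\Delta$ is maximized at a vertex.

For the lower bounds, let $[I_r,J_r]$ be disjoint intervals in increasing order, and let $c_r>0$. Give the seller type $I_r$ a mass proportional to $\varepsilon^{-r}$. Independently, give the buyer type $J_r$ a mass proportional to $c_r\varepsilon^r$. Up to a common factor, the profile $(I_r,J_{r'})$ then has weight $c_r$ if $r'=r$ and weight $O(\varepsilon)$ if $r'>r$. It admits no trade if $r'<r$. As $\varepsilon\to0$, only the profiles $(I_r,J_r)$ matter.

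For part 2, use the sets of Step 4 and $c_r=1/J_r$. In the limit a posted price scores at most 1. The mechanism of Step 4 scores at least

$$\sum_r\frac{I_r}{J_r}\,p_{I_rJ_r}=\frac{4n+1}{2n+1}-\sum_{r=1}^n\frac1{2r}\cdot\frac3{2n+1},$$

which tends to 2.

For part 3, take $c_r=1/(J_r-I_r)$. We need intervals with $I_r<J_r$ for which $\sum_rp_{I_rJ_r}$ approaches $31/17$. Let $\lambda=0$, and let the nonzero entries of $b$, repeated with period 11, be

$$b_{13}=b_{14}=28,\quad b_{45}=b_{46}=7,\quad b_{69}=b_{6,10}=15,\quad b_{89}=b_{8,10}=5.$$

Put $a_{ij}=b_{15-j,15-i}$. The nonzero slopes in one period are as follows.

| Row | Nonzero slopes |
|---|---|
| 1 | $\mu_{13}=28,\ \mu_{15}=-7$ |
| 4 | $\mu_{45}=7,\ \mu_{47}=-4,\ \mu_{49}=-3$ |
| 6 | $\mu_{67}=5,\ \mu_{69}=10,\ \mu_{6,11}=-3$ |
| 8 | $\mu_{89}=5,\ \mu_{8,11}=-4$ |
| 10 | $\mu_{10,11}=7,\ \mu_{10,14}=-7$ |

The row inequalities in (9) can be read from the table, and the column inequalities follow by reflection. The intervals $[1,3]$, $[4,5]$, $[6,9]$ and $[10,11]$ have $p$-values $28$, $7$, $20$ and $7$. For $m=11n$ we have $p_{1m}=34n+7$. After dividing by this number, the required sum is $62n/(34n+7)$, which tends to $31/17$. □

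By the observation on binary mechanisms in Sect. 2, part 2 says that the worst-case integrality gap for expected proceeds is exactly 2.

## 5 Fine grids

The priors in Corollary 1 are highly concentrated. For diffuse priors the loss is much smaller, and we now find its exact order. Write $H_m=\sum_{k=1}^m1/k$.

**Theorem 3** *Let the types be $1,\dots,m$.*

1. *For every $(p,x)\in\mathcal P$ there is a lottery $q$ with $\sum_{i,j}|p_{ij}-p^q_{ij}|\le12mH_m$. Consequently, if no profile has probability above $\kappa/m^2$, the gains from trade of the best posted price are within $12\kappa H_m$ of the robust optimum.*
2. *For all large $m$ there are independent priors, each uniform on at least $m/3$ types, under which a robust mechanism exceeds the gains from trade of every posted price by at least $(1/256-o(1))\ln m$.*

*In particular,*

$$\max_{(p,x)\in\mathcal P}\ \min_\pi\ \frac1{m^2}\sum_{i,j}|p_{ij}-p^\pi_{ij}|=\Theta\Big(\frac{\log m}m\Big).$$

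*Proof* *Part 1.* In the extended mechanism let $A_d=\sum_ia_{i,i+d}$, $B_d=\sum_ib_{i,i+d}$ and $C_d=A_d+B_d$. These sums have finitely many nonzero terms. Summing (10) over all $i$, with $J=i+d$, and using (12) gives

$$\frac{d-1}dB_d\le\sum_k\lambda_k+\sum_{e=1}^{d-1}\frac{C_e}{e(e+1)}+\frac{A_d}d\le1+\frac{A_d}d.$$

By (11), the same inequality holds with $A$ and $B$ exchanged. Adding the two yields $(d-2)C_d\le2d$. Also $C_d\le d(d+1)$ by (12). Hence $C_d\le6$ for every $d$.

For $1\le k\le m$ put $q_k=\lambda_k+\sum_{i<k}\hat a_{ik}+\sum_{j>k}\hat b_{kj}$. This is a lottery by (12). Formula (4) gives

$$p_{IJ}-p^q_{IJ}=L_{IJ}+R_{IJ}-\sum_{i<I\le j\le J}\hat a_{ij}-\sum_{I\le i\le J<j}\hat b_{ij}.$$

Fix $D=J-I$ and sum over $I$. A variable with $j-i=d$ occurs in the last two sums for at most $\min(d,D+1)$ values of $I$. Therefore

$$\sum_{I=1}^{m-D}|p_{I,I+D}-p^q_{I,I+D}|\le\sum_{d=1}^D\frac6{d+1}+\sum_{d\ge1}\frac{6\min(d,D+1)}{d(d+1)}=12H_{D+1}-6.$$

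Summing over $0\le D<m$ proves the first assertion. The second follows because $j-i\le m$.

*Part 2.* Let $n=\lfloor\sqrt m\rfloor$ and $\ell=\lceil H_n\rceil$, and define the sawtooth $g_i=((i-1)\bmod\ell)/\ell$. On the types $1,\dots,n$ set

$$\lambda_k=1,\qquad b=0,\qquad a_{ij}=g_i\quad(i<j).$$

Inequality (11) holds because $g_i\le1$. Inequality (10) holds because $g_{i+1}\le g_i+1/\ell$, so that its right side is at least $1-H_n/\ell\ge0$. By (4),

$$p_{IJ}=\sum_{i=I}^J\Big(1+g_i-\frac{g_i}{J-i+1}\Big)+g_I(H_{J-I+1}-1).$$

Since $g_1=0$, we have $p_{1n}\le2n$ and

$$p_{1k}+p_{k+1,n}-p_{1n}\ge g_{k+1}(H_{n-k}-1)-\sum_{i=1}^k\frac{g_i}{k-i+1}.$$

Split the last sum into groups of $\ell$ terms, starting from $i=k$. The first group contributes at most $H_\ell$. The $r$-th later group has numerators totalling at most $\ell/2$ and denominators above $r\ell$. So the sum is at most $H_\ell+H_n/2$.

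Let $K=\{1\le k\le n/2:g_{k+1}\ge3/4\}$. Then $|K|\sim n/8$, and the right side above is at least $(1/4-o(1))\ln n$, uniformly for $k\in K$. Dividing by $p_{1n}$ gives a robust mechanism $(\bar p,\bar x)$ with $\bar p_{1n}=1$ and

$$\sum_{k\in K}(\bar p_{1k}+\bar p_{k+1,n}-1)\ge\Big(\frac1{64}-o(1)\Big)\ln n.\tag{17}$$

Shift its types and prices up by $M=\lfloor(m-n)/2\rfloor$, and extend it to $1,\dots,m$ as in Sect. 4. Call the $M$ smallest types *low* and the $M$ largest types *high*. The seller is uniform on the low types together with $\{M+k+1:k\in K\}$. The buyer is uniform on the high types together with $\{M+k:k\in K\}$. Each support has $N=M+|K|\sim m/2$ points.

We compare $N^2$ times the gains from trade, in three groups of profiles.

- On low–high profiles our mechanism trades surely, so no posted price does better.
- Profiles with neither a low nor a high type contribute at most $n^3$ to any mechanism.
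- For $k\in K$, the profiles with a low seller and buyer $M+k$ have total surplus $M^2/2+O(mn)$. So do the profiles with seller $M+k+1$ and a high buyer. A posted price trades on at most one of these two families. Our mechanism trades on them with probabilities $\bar p_{1k}$ and $\bar p_{k+1,n}$.

The error terms total $O(mn^2)=O(m^2)$. By (17), the advantage over every posted price is at least

$$\frac{M^2}{2N^2}\Big(\frac1{64}-o(1)\Big)\ln n-O(1)=\Big(\frac1{256}-o(1)\Big)\ln m.$$

Finally, under these priors no profile has probability above $9/m^2$. The advantage over a lottery $\pi$ is therefore at most $(9/m)\sum_{i,j}|p_{ij}-p^\pi_{ij}|$. This gives the lower bound on the distance. □

If the valuations are rescaled to $[0,1]$, the worst-case loss of posted prices under diffuse priors thus exceeds the mesh size $1/m$ by a logarithmic factor.

## 6 Unevenly spaced types

Return to general types. Let $m\ge2$, choose $t_0\ge0$, and put

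$$\chi=\max_{2\le j\le m}\frac{(t_j-t_{j-2})(t_{j+1}-t_{j-1})}{(t_{j-1}-t_{j-2})(t_{j+1}-t_j)}.$$

**Theorem 4**

1. *For every $(p,x)\in\mathcal P$ there is a lottery $\pi$ with $p\le\chi p^\pi$ and $x\le\chi x^\pi$.*
2. *Let $m=2n$ and $t_k=\sigma^k$ for $0\le k\le m+1$, with $\sigma>1$, so that $\chi=\sigma+2+1/\sigma$. For gains from trade, the supremum over independent priors of the ratio between the robust optimum and the best posted price is at least $\sigma(1-(1-1/\sigma)^n)$.*
3. *The supremum of this ratio over all sets of $2n$ positive types and all priors is exactly $n$.*

*Proof* *Part 1.* Fix $I\le J$, and put $s=t_{I-1}$ and $e=t_{J+1}$. Summing the first line of (6) and using (5) gives

$$y_{IJ}(e)\ge\sum_{I<j\le J}a_{Ij}\frac{e-t_{j-1}}{t_j-t_{j-1}}.$$

For each such $j$ we have $s\le t_{j-2}$ and $e\ge t_{j+1}$, so

$$\frac{(e-s)(t_j-t_{j-1})}{(t_j-s)(e-t_{j-1})}=1-\frac{(t_{j-1}-s)(e-t_j)}{(t_j-s)(e-t_{j-1})}\le1-\frac1\chi.$$

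Hence $(e-s)L_{IJ}\le(1-1/\chi)\,y_{IJ}(e)$. Substituting this into (8), and arguing symmetrically for the seller, we get

$$y_{IJ}(e)\le\chi\sum_{k=I}^Jq_k^{IJ}(e-t_k),\qquad-y_{IJ}(s)\le\chi\sum_{k=I}^Jq_k^{IJ}(t_k-s).$$

Adding these gives $p_{IJ}\le\chi\sum_kq_k^{IJ}$. Since $x_{IJ}=sp_{IJ}-y_{IJ}(s)$ and $s\ge0$, also $x_{IJ}\le\chi\sum_kt_kq_k^{IJ}$. Take $\pi_k=q_k^{1m}$. This is a lottery by (4), and $q_k^{IJ}\le\pi_k$.

*Part 2.* We use geometric trade probabilities, as Babaioff et al. (2026) do in their setting. Let $\theta_r=(1-1/\sigma)^{n-r}$ for $1\le r\le n$. A buyer reporting $t_{2r}$ or $t_{2r+1}$ receives offer $r$, which is to trade with probability $\theta_r$ at the price $t_{2r-1}$. The offer is executed if the seller's report is at most that price. A buyer reporting $t_1$ does not trade.

Condition (2) and the seller's incentive constraints are immediate. A buyer of value $v\in\{t_{2r},t_{2r+1}\}$ gets no positive utility from a later offer. If his own offer is not executed, neither is any earlier one. If it is executed, then for $r'<r$

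$$\theta_r(v-t_{2r-1})\ge\theta_r(1-1/\sigma)v\ge\theta_{r'}(v-t_{2r'-1}).$$

Type $t_1$ gets no positive utility from any offer. So the mechanism is robust, and

$$\sum_{r=1}^np_{2r-1,2r}=\sum_{r=1}^n\theta_r=\sigma\big(1-(1-1/\sigma)^n\big).$$

Now use the priors from the proof of Corollary 1, with $c_r=1/(t_{2r}-t_{2r-1})$.

*Part 3.* The bound in part 2 tends to $n$ as $\sigma\to\infty$. Conversely, every profile with $i<j$ trades at one of the $n$ prices $t_2,t_4,\dots,t_{2n}$. One of these prices therefore captures at least $1/n$ of all available surplus. □

As $n\to\infty$, the lower bound in part 2 tends to $\sigma$. It is then within $2+1/\sigma$ of the upper bound $\chi$.

## 7 Concluding remarks

On a finite type space, posted price lotteries form one face of a much larger polytope of robust mechanisms. How well this face represents the whole depends on the spacing of the types. For the types $1,\dots,m$ it loses at most a factor of 2 on every nonnegative objective, and this factor is sharp. Its distance from the full polytope in average trade probability is $\Theta(\log m/m)$. Without a restriction on the spacing, no constant factor holds.

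Two constants on the uniform grid remain undetermined: the exact integrality gap for each fixed $m$, and the worst-case ratio for gains from trade alone, which we have placed between $31/17$ and 2.

## References

Babaioff M, Nisan N, Shaulker A (2026) The power and limits of money burning in bilateral trade. arXiv:2611.05505

Čopič J, Ponsatí C (2016) Optimal robust bilateral trade: risk neutrality. J Econ Theory 163:276–287

Flesch J, Schröder M, Vermeulen D (2016) Implementable and ex-post IR rules in bilateral trading with discrete values. Math Soc Sci 84:68–75

Hagerty KM, Rogerson WP (1987) Robust trading mechanisms. J Econ Theory 42:94–107

Kargar K, Bayrak Hİ, Pınar MÇ (2018) Robust bilateral trade with discrete types. EURO J Comput Optim 6:367–393

Klee V, Minty GJ (1972) How good is the simplex algorithm? In: Shisha O (ed) Inequalities III. Academic Press, New York, pp 159–175

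Lin T, Shi Y, Dong K, Li J, Yu S, Zhang H (2026) The exact welfare guarantee of fixed-price bilateral trade. arXiv:2609.35888

Myerson RB, Satterthwaite MA (1983) Efficient mechanisms for bilateral trading. J Econ Theory 29:265–281

Pınar MÇ (2018) Robust trading mechanisms over 0/1 polytopes. J Comb Optim 36:845–860

Schwartz JA, Wen Q (2018) Robust trading mechanisms with budget surplus and partial trade. Econ Theory Bull 6:201–208

Vohra RV (2011) Mechanism design: a linear programming approach. Cambridge University Press, Cambridge
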